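# Limits of mixed precision sketching for least-squares preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sketching-based preconditioner for an $m\times n$ least-squares problem can be generated from a copy of the coefficient matrix $A$ cast to a precision with unit roundoff $u$. The usual rule for choosing this precision is $u\kappa_2(A)<1$. We ask how far the rule can be relaxed if the preconditioner $P$ may be any function of the cast matrix or of its sketch. For stochastic rounding and even $n\ge 40$, every method has worst-case $\kappa_2(AP^{-1})$ at least of order $u\kappa_2(A)(n/m)^{1/4}$. This order is attained on matrices without unusually large entries. If each column is compressed separately to $k$ bits, $n\le k\le m$, the lower bound holds with $k$ in place of $m$. For rounding to nearest, extra rows do not help in the worst case. For matrices with Gaussian rows we prove the fourth-root lower bound under both rounding modes, with no probabilistic model for the errors of rounding to nearest. Under rounding to nearest it is attained up to a factor $(\log n)^{1/4}$ when $100n\log n\le m\le nu^{-2}$ and no two columns are almost parallel.

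## 1. Introduction

Consider the problem $\min_x\|b-Ax\|_2$, where $A\in\mathbb R^{m\times n}$ has rank $n$ and many more rows than columns. The $R$-factor of a sketch $\Omega A$ is an effective right preconditioner for this problem [16]. Carson and Daužickaitė [4] analyzed its computation when $A$ is first cast to a low precision matrix $A_s$, and used it in FGMRES-based iterative refinement. We denote the unit roundoff of the low precision by $u$; it is called $u_s$ in [4].

Up to dimensional factors, the guarantees in [4] need $u\kappa_2(A)<1$. The same rule is used to select precisions in later work [8]. Beyond this range, casting can lift the small singular values [3, 12], and the experiments in [4] give preconditioned condition numbers of about $u\kappa_2(A)$. The authors note that the quantities they could not bound in this regime appear to depend on $n/m$ [4, Section 3.4].

The rule can sometimes be broken. McLaughlin, Holton, and Choi [13] cast $A$ by stochastic rounding, form the Gram matrix, and remove the squared rounding errors from its diagonal. When the term quadratic in the rounding errors dominates their bound, sixteen times as many rows compensate for one lost bit. They show that rounding to nearest can leave a persistent bias, although it behaves like stochastic rounding in their experiments with Gaussian rows. These results concern one estimator. We are not aware of earlier lower bounds on this exchange between rows and precision that cover all preconditioners.

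Our aim is to find the best possible rate of exchange. Let $K$ be an upper bound on $\kappa_2(A)$. The contributions are the following.

- For stochastic rounding, even $n\ge40$, and $m\ge 3n$, we prove the worst-case bound
$$\kappa_2(AP^{-1})\ge c\,uK\left(\frac{n}{\min\{m,k\}}\right)^{1/4}$$
for every method that keeps $k\ge n$ bits of each column of $A_s$. This covers every oblivious sketch applied column by column, in any arithmetic and with any postprocessing. For rounding to nearest the bound is $cK\min\{1,\sqrt n\,u\}$ (Theorem 3.1).
- For matrices with Gaussian rows, $n\ge16$, and $m\ge4n$, we prove the lower bound $c\,uK(n/m)^{1/4}$ under either rounding mode. It persists after a fixed fraction of the singular values is discarded at each end of the spectrum (Theorem 4.3).
- We show that a sketch with a diagonal correction attains the exponent $1/4$. For stochastic rounding and matrices without large entries, this is a sketched, logarithm-free counterpart of the bound in [13]. For rounding to nearest we prove it for Gaussian rows, up to $(\log n)^{1/4}$, under the restrictions given in the abstract (Theorem 5.2).

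Section 2 sets up the model. The lower bounds are proved in Sections 3 and 4 and the upper bounds in Section 5. Section 6 contains concluding remarks.

## 2. Background on rounding and sketching

Norms are 2-norms and logarithms are natural. The symbols $c$ and $C$ denote positive absolute constants, which may change between occurrences and have not been optimized.

We use binary floating-point numbers with unit roundoff $u\le1/4$ and no overflow or underflow. Consecutive numbers in $[2^e,2^{e+1}]$ are $2^{e+1}u$ apart. The gap containing $y$ therefore has length between $u|y|$ and $2u|y|$. The cast matrix is $A_s=\mathrm{fl}(A)=A+E$, where $\mathrm{fl}$ acts entrywise in one of two modes.

- *Rounding to nearest* (RN). The rule for ties plays no role.
- *Stochastic rounding* (SR). Each entry receives an independent threshold $\vartheta$, uniform on $(0,1)$. It is rounded up if its relative position in its gap exceeds $\vartheta$. Thus $\mathbb E\,\mathrm{fl}(y)=y$.

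**Definition 2.1.** A *method* is a measurable map that produces a nonsingular $P\in\mathbb R^{n\times n}$ from $A_s$ and a random seed. The seed is independent of $A$ and of the rounding. The map may depend on $m,n,u$, and $K$. The method *keeps $k$ bits per column* if $P$ is a function of the seed and of $M_1,\dots,M_n$, where $M_j\in\{0,1\}^k$ is a function of the seed and the $j$th column of $A_s$. The value $k=\infty$ means that there is no such restriction.

Suppose an oblivious sketch with $s$ rows is applied to each column of $A_s$, and the result is stored in words of $w$ bits. Any preconditioner built from it keeps $k=sw$ bits per column. This includes Algorithm 3.1 of [4], whatever precision is used for its QR factorization. The matrix $\Omega$ is part of the seed and may be used again afterwards.

For a full-rank matrix $X$ with $n$ columns, let
$$\kappa^{(r)}(X)=\sigma_r(X)/\sigma_{n+1-r}(X),$$
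so that $\kappa^{(r)}\le\kappa^{(1)}=\kappa_2$. The next lemma says that one preconditioner cannot serve two very different matrices.

**Lemma 2.2.** If $B,B',P\in\mathbb R^{n\times n}$ are nonsingular and $2r-1\le n$, then
$$\sigma_{2r-1}(BB'^{-1})\,\sigma_{2r-1}(B'B^{-1})\le\kappa^{(r)}(BP^{-1})\,\kappa^{(r)}(B'P^{-1}).$$

*Proof.* Apply $\sigma_{2r-1}(XY)\le\sigma_r(X)\sigma_r(Y)$ [10, Chapter 3] to $BB'^{-1}=(BP^{-1})(B'P^{-1})^{-1}$. Exchange $B$ and $B'$, and multiply the two bounds. ∎

Let $G$ be an $m\times n$ standard Gaussian matrix. Its singular values lie within $\sqrt n+\tau$ of $\sqrt m$ with probability at least $1-2e^{-\tau^2/2}$ [6]. For $m\ge4n$ it follows that
$$\sigma_{\min}(G)\ge\sqrt m/4\quad\text{and}\quad\kappa_2(G)\le7\qquad\text{with probability at least }1-2e^{-m/32}.\tag{2.1}$$

We write $\mathcal H$ for entropy and $\mathcal I$ for mutual information. Suppose an event $\mathcal S$ determined by $(V,W)$ has probability at most $q<1$ under the product of the marginal laws. Data processing applied to its indicator gives Fano's inequality
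$$\mathbb P(\mathcal S)\le\frac{\mathcal I(V;W)+\log2}{\log(1/q)}.\tag{2.2}$$
We also need a known strong data processing inequality [1, 14]. We include its proof.

**Lemma 2.3.** Let $g_1,\dots,g_p$ be independent uniform signs. Given $g$, let $W_1,\dots,W_p$ be independent, where $W_i$ has law $P_+$ or $P_-$ on a finite set according to the sign $g_i$. If $U$ is conditionally independent of $W$ given $g$, then
$$\mathcal I(U;W)\le\eta\,\mathcal I(U;g),\qquad \eta=1-\Big(\sum\sqrt{P_+P_-}\Big)^2.$$

*Proof.* Put $P_a=aP_++(1-a)P_-$. By the Cauchy–Schwarz inequality,
$$a(1-a)\sum\frac{(P_+-P_-)^2}{P_a}=1-\sum\frac{P_+P_-}{P_a}\le\eta.$$
Differentiating twice shows that $a\mapsto\mathcal H(P_a)-\eta\mathcal H(a,1-a)$ is convex. By Jensen's inequality, $\mathcal I(V;W_i)\le\eta\mathcal I(V;g_i)$ whenever $V$ and $W_i$ are conditionally independent given $g_i$. Hence
$$\mathcal I(U;W)\le\sum_i\mathcal I(U,W_{<i};W_i)\le\eta\sum_i\mathcal I(U,W_{<i};g_i)\le\eta\sum_i\mathcal I(U,g_{<i};g_i)=\eta\,\mathcal I(U;g).\qquad∎$$

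## 3. Sketching a cast matrix

### 3.1. A lower bound for every sketch

We measure the largest entry of $A$ by
$$\mu(A)=m\max_{i,j}a_{ij}^2\,/\,\|A\|^2 .$$
The matrices constructed below have bounded $\mu(A)$, so their difficulty does not come from a few large entries.

**Theorem 3.1.** Let $n\ge40$ be even, $m\ge3n$, $K\ge14$, and $n\le k\le\infty$. Fix a rounding mode and a method that keeps $k$ bits per column. There is an $A\in\mathbb R^{m\times n}$ with $\kappa_2(A)\le K$ and $\mu(A)\le12$ such that, with probability at least $1/2$,
$$\kappa_2(AP^{-1})\ge\frac{uK}{320}\left(\frac{n}{\min\{m,k\}}\right)^{1/4}\qquad\text{under SR},\tag{3.1}$$
$$\kappa_2(AP^{-1})\ge\frac{K}{320}\min\{1,\sqrt n\,u\}\qquad\text{under RN}.\tag{3.2}$$
The bound (3.1) still holds if the method is given the variances of all entries of $E$.

*Proof.* We build a family of matrices with a hidden sign vector $v$. We show that a good preconditioner nearly determines $v$, and then that the retained bits do not.

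*The family.* Let $N=n/2$, and let $p$ be the power of two with $m/6<p\le m/3$. Let $Z\in\{\pm1\}^{p\times N}$ consist of columns of a Hadamard matrix, so that $Z^TZ=pI$. For $v\in\{\pm1\}^N$ and $g\in\{\pm1\}^p$ define
$$A=\begin{bmatrix}\xi Z&\xi Z+\tau gv^T\\ \xi Z&\xi Z\\0&\delta Z\end{bmatrix},\qquad\delta=\frac{14}K,$$
padded with zero rows. We will choose $\xi$ and $\tau$ with $1\le\xi\le3/2$, $0<\tau<u$, and $\theta:=\tau\sqrt N\le1$.

Let $B_v$ be a square matrix with
$$\|B_v(x,y)\|^2=\xi^2\|x+y\|^2+\tau^2(v^Ty)^2+\delta^2\|y\|^2,\qquad x,y\in\mathbb R^N.$$
For any vectors $a,b$, the quantity $\|a\|^2+\|a+b\|^2$ is within a factor $3$ of $\|a\|^2+\|b\|^2$. Therefore, for all $z\in\mathbb R^n$,
$$\tfrac p3\|B_vz\|^2\le\|Az\|^2\le3p\|B_vz\|^2,\qquad\tfrac{\delta^2}3\|z\|^2\le\|B_vz\|^2\le\tfrac{13}2\|z\|^2.$$
It follows that $\kappa_2(A)\le14/\delta=K$ and $\kappa_2(AP^{-1})\ge\kappa_2(B_vP^{-1})/3$. All entries are at most $2$ in modulus. The second block row gives $\|A\|^2\ge2p>m/3$, so $\mu(A)\le12$.

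*Separation.* Suppose $|v^Tv'|\le N/2$. Take $y=v-(v^Tv'/N)v'$ and $x=-y$. Then $v'^Ty=0$ and $v^Ty=\|y\|^2\ge3N/4$, so
$$\|B_vB_{v'}^{-1}\|^2\ge\tau^2\|y\|^2/\delta^2\ge\tfrac34\,\theta^2/\delta^2.$$
The same holds with $v$ and $v'$ exchanged.

Call $v$ *good for $P$* if $\kappa_2(B_vP^{-1})<\theta/(2\delta)$. By Lemma 2.2, two vectors that are good for the same $P$ satisfy $|v^Tv'|>N/2$. By Hoeffding's inequality, at most a fraction $2e^{-N/8}$ of all sign vectors are good for a given $P$.

Now draw $v$ and $g$ uniformly and independently. Condition on the seed and on the rounding of all entries outside the upper right block. These are independent of $v$, $g$, and the rounding of that block. Let $M$ denote the data kept from the last $N$ columns. We will show that
$$\mathcal I(v;M)\le N/100.\tag{3.3}$$
By (2.2) and $N\ge20$, the probability that $v$ is good for the output is then at most
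$$\frac{N/100+\log2}{N/8-\log2}\le\frac12 .$$
After averaging, we find a fixed pair $(v,g)$ for which, with probability at least $1/2$,
$$\kappa_2(AP^{-1})\ge\frac{\theta}{6\delta}=\frac{\theta K}{84}.\tag{3.4}$$

*Rounding to nearest.* Take $\xi=3/2$ and $\tau=\min\{u/2,N^{-1/2}\}$. The upper right block rounds to $\xi Z$, so $\mathcal I(v;M)=0$. Here $\theta=\min\{u\sqrt{n/8},1\}$, and (3.4) gives (3.2).

*Stochastic rounding.* Put $k_0=\min\{m,k\}$ and take
$$\xi=1+u,\qquad\tau=\rho u,\qquad\rho=(100Nk_0)^{-1/4}.$$
The number $\xi$ is the midpoint of a gap of length $2u$. Entry $(i,j)$ of the upper right block therefore rounds to $\xi Z_{ij}+uX_{ij}$. Given $(v,g)$, the $X_{ij}$ are independent signs with means $\rho g_iv_j$. The error variance $u^2(1-\rho^2)$ does not depend on $(v,g)$, so supplying the variances adds no information.

Let $X_j$ be the $j$th column of $X$. Relabel the retained data so that $M_j$ is a function of $X_j$. Then $\mathcal H(M_j)\le k_0\log2$. Given $v$, the vector $X_j$ is uniform, so each individual $M_j$ is independent of $v$. Consequently,
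$$\mathcal I(v;M)\le\sum_j\big(\mathcal H(M_j\mid v)-\mathcal H(M_j\mid M_{<j},v)\big)\le\sum_j\mathcal I(M_j;X_{<j}\mid v).$$

For fixed $v$ we have the Markov chain $M_j\to X_j\to g\to X_{<j}$. We apply Lemma 2.3 to its last two links. For the link $g\to X_{<j}$ the coefficient is $1-(1-\rho^2)^{j-1}\le N\rho^2$. Given $X_j$, the $g_i$ are independent signs with means $\rho v_jX_{ij}$, so for the link $X_j\to g$ the coefficient is $\rho^2$. Thus
$$\mathcal I(M_j;X_{<j}\mid v)\le N\rho^2\,\mathcal I(M_j;g\mid v)\le N\rho^4\,\mathcal I(M_j;X_j\mid v)\le N\rho^4k_0=\frac1{100}.$$
This proves (3.3). Substituting $\theta=u\,(n/(200k_0))^{1/4}$ in (3.4) gives (3.1). ∎

### 3.2. Comments

Suppose that a sketch with $s$ rows and $w$-bit words, $sw\ge n$, is to guarantee $\kappa_2(AP^{-1})\le L$ with probability above $1/2$ under SR. By (3.1), it needs
$$\min\{m,sw\}\ge c\,n\,(uK/L)^4 .$$
The sketches in [4] have $s=O(n)$ and a fixed word length. In that regime, no choice of oblivious sketch or factorization removes the requirement $uK=O(1)$ for a bounded condition number.

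Under RN, (3.2) shows that the term $\sqrt n\,u\kappa_2(A)$ in the bound of [4, Section 3.4] is unavoidable for every method when $\sqrt n\,u\le1$. This order is attained by a simple shift. Take $P^TP=A_s^TA_s+\lambda I$ with $\lambda=nu^2\|A\|^2\ge\|E\|^2$. Then $\frac12A^TA\preceq P^TP\preceq2A^TA+3\lambda I$, and so $\kappa_2(AP^{-1})\le2+\sqrt{6n}\,u\kappa_2(A)$.

### 3.3. Previous work

Strong data processing has been used to bound the communication needed for estimating correlations and covariance matrices when the variables are held by different parties [9, 15]. We borrow that idea, treating columns as parties. In our construction the information passes through the rounding twice, which produces the factor $\rho^4$.

Covariance estimation from quantized samples is studied in [5, 7]. There the error is measured in an absolute norm, which does not control $\kappa_2(AP^{-1})$.

## 4. Matrices with Gaussian rows

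The entries in Theorem 3.1 are placed at special positions of the floating-point grid. We now consider $A=GB$, where $G$ is an $m\times n$ standard Gaussian matrix and $B$ is fixed. Such matrices have Haar distributed left singular vectors, as do the test matrices in [4].

If rounding were additive Gaussian noise of variance $u^2$, the spiked covariance threshold [2] would suggest that variances below $u^2\sqrt{n/m}$ cannot be seen. That is not a proof. The errors of RN are bounded and deterministic, and a method could exploit unusually small entries or the corners of the rounding cells. We first show that these effects carry little information.

### 4.1. The information in a rounded sum

Let $t\sim\mathcal N(0,1)$, and let $W$ be a random element with law $\pi$. Suppose that the law of $W$ given $t$ has density $p_t$ with respect to $\pi$. We define
$$\chi^2(t;W)=\mathbb E\int(p_t-1)^2\,d\pi .$$

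**Lemma 4.1.** Let $t,z_1,\dots,z_7$ be independent standard Gaussian variables, let $\theta>0$, and put $y=z_1+\dots+z_7+\theta t$. Under RN or SR, there is a random element $W$ that determines $\mathrm{fl}(z_1),\dots,\mathrm{fl}(z_7),\mathrm{fl}(y)$ and satisfies
$$\chi^2(t;W)\le C_0\,\theta^2/u^2,$$
where $C_0$ is an absolute constant.

*Proof.* We reveal so much that the remaining uncertainty in $z_1+\dots+z_7$ is exactly a sum of three uniform variables. We first analyze this reduced problem.

*Step 1: three uniform variables.* Let $\omega$ be a sum of three independent uniform variables on $(0,1)$, independent of $t$. Its density $f$ equals
$$\tfrac12x^2\ \text{ on }[0,1],\qquad\tfrac12x^2-\tfrac32(x-1)^2\ \text{ on }[1,2],\qquad\tfrac12(3-x)^2\ \text{ on }[2,3].$$
These formulas show that $f'^2\le2f$, that $f\le\min\{1,x^2/2\}$, and that $f(x)/x^2$ is nonincreasing for $x>0$. We claim that, for all $\lambda>0$,
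$$\chi^2(t;\lambda t+\omega)=\int_{\mathbb R}\frac{\operatorname{Var}f(a-\lambda t)}{\mathbb Ef(a-\lambda t)}\,da\le16\lambda^2.\tag{4.1}$$

The Gaussian Poincaré inequality $\operatorname{Var}F(t)\le\mathbb EF'(t)^2$ bounds the integrand by $2\lambda^2$. The interval $[0,3]$ thus contributes at most $6\lambda^2$.

For $a<0$, the integrand is at most $\mathbb Ef(a-\lambda t)^2/\mathbb Ef(a-\lambda t)$. This is the mean of $f$ under the probability density proportional to
$$f(x)\,e^{-x^2/(2\lambda^2)}\,e^{-|a|x/\lambda^2},\qquad x>0.$$
The ratio of this density to the gamma density proportional to $x^2e^{-|a|x/\lambda^2}$ is nonincreasing. Its second moment is therefore at most that of the gamma law, which is $12\lambda^4/a^2$. The integrand is thus at most $\min\{1,6\lambda^4/a^2\}$, whose integral over $a<0$ is $2\sqrt6\,\lambda^2$. The range $a>3$ is symmetric. Since $6+4\sqrt6<16$, (4.1) follows.

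*Step 2: making one entry uniform.* Let $z$ be standard Gaussian, with density $\phi$. We use the classical representation of $z$ as a mixture of uniform variables. Draw $U$ uniformly from $(0,\phi(z))$ and define $\zeta>|z|$ by $\phi(\zeta)=U$. Given $\zeta$, the variable $z$ is uniform on $(-\zeta,\zeta)$. Evaluating its density at zero gives $\mathbb E\zeta^{-1}=2\phi(0)$.

Under SR, condition also on the threshold $\vartheta$ used for $z$. In both modes $\mathrm{fl}$ is now a step function with one jump in each gap. A *dyadic interval* is an interval $(i2^j,(i+1)2^j)$ with $i,j\in\mathbb Z$. Call it *admissible* if it lies in $(-\zeta,\zeta)$ and $\mathrm{fl}$ is constant on it.

The maximal admissible intervals partition $(-\zeta,\zeta)$ up to a null set. Let $\mathcal D$ be the one containing $z$, and let $\ell$ be its length. Given $(\zeta,\vartheta,\mathcal D)$, the value $\mathrm{fl}(z)$ is known and $z$ is uniform on $\mathcal D$. We show that
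$$\mathbb P(\ell\le xu)\le C\sqrt x,\qquad0<x\le1.\tag{4.2}$$

Let $\mathcal D_x$ be the dyadic interval containing $z$ whose length is in $(xu,2xu]$. If $\ell\le xu$, then $\mathcal D_x$ is not admissible. The probability that it is not contained in $(-\zeta,\zeta)$ is at most $2xu\,\mathbb E\zeta^{-1}\le x$.

To bound the probability that $\mathcal D_x$ contains a jump, fix $z$ with $|z|>8x$, and let $2^e\le|z|<2^{e+1}$.

- Under RN, the jumps between $2^e$ and $2^{e+1}$ in modulus are at multiples of $2^eu$. The dyadic interval $\mathcal D_x$ is shorter than $2^eu$, so it contains none.
- Under SR, each gap has a uniformly placed jump, and each gap meeting $\mathcal D_x$ has length at least $u|z|/2$. The expected number of jumps in $\mathcal D_x$ is at most $4x/|z|$.

In both modes and for almost every $z$, the conditional probability of a jump is at most $\min\{1,8x/|z|\}\le(8x/|z|)^{1/2}$. Since $\mathbb E|z|^{-1/2}<\infty$, this proves (4.2).

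*Step 3: seven entries.* Apply Step 2 independently to $z_1,\dots,z_7$. Select three indices with the largest lengths, breaking ties by index, and let $\ell_*$ be the smallest selected length. If $\ell_*\le xu$, then at least five lengths are at most $xu$. Hence $\mathbb P(\ell_*\le xu)\le Cx^{5/2}$, and so
$$\mathbb E\,\ell_*^{-2}\le Cu^{-2}.$$

Let $T$ consist of the following data:

- all triples $(\zeta_i,\vartheta_i,\mathcal D_i)$ and, under SR, the threshold used for $y$;
- the exact values of the four unselected variables;
- for each selected variable, the dyadic interval of length $\ell_*$ that contains it.

Then $T$ is independent of $t$. Given $T$, the selected variables are independent and uniform on known intervals of length $\ell_*$. Thus, given $T$, observing $y$ is equivalent to observing $(\theta/\ell_*)t+\omega$.

The pair $W=(T,y)$ determines all eight rounded values. Since $T$ is independent of $t$, the quantity $\chi^2(t;W)$ is the average of its conditional values given $T$. By (4.1), it is at most $16\theta^2\,\mathbb E\ell_*^{-2}$. ∎

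The next lemma shows that the information about a coupling of two Gaussian vectors is quadratic in $\chi^2$. Its proof uses the second moment method of Ingster and Suslina [11].

**Lemma 4.2.** Let $p_t$ and $\pi$ be as above, with $\chi^2(t;W)=J$. Let $(t_1,\dots,t_N)$ and $(t_{N+1},\dots,t_{2N})$ be standard Gaussian vectors with an arbitrary joint law. Given these, let $W_1,\dots,W_{2N}$ be independent with laws $p_{t_j}\pi$. Then the joint law of the $W_j$ has a density $L$ with respect to $\pi^{\otimes2N}$, and
$$\int L^2\,d\pi^{\otimes2N}\le(1+J^2)^N.$$

*Proof.* Put
$$\Gamma(t,t')=\int p_tp_{t'}\,d\pi=1+\int(p_t-1)(p_{t'}-1)\,d\pi.$$
For independent standard Gaussian $t,t'$, the last integral has mean zero. By Cauchy–Schwarz its second moment is at most $J^2$. Hence $\mathbb E\Gamma^2\le1+J^2$.

We have $L(w)=\mathbb E\prod_jp_{t_j}(w_j)$. Let $(t_j')$ be an independent copy of $(t_j)$. Then
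$$\int L^2\,d\pi^{\otimes2N}=\mathbb E\prod_{j\le2N}\Gamma(t_j,t_j')\le\Big(\mathbb E\prod_{j\le N}\Gamma(t_j,t'_j)^2\Big)^{1/2}\Big(\mathbb E\prod_{j>N}\Gamma(t_j,t'_j)^2\Big)^{1/2}.$$
The factors within each half are independent, so the right-hand side equals $(\mathbb E\Gamma^2)^N$. ∎

### 4.2. The lower bound

**Theorem 4.3.** There is an absolute constant $c>0$ with the following property. Let $n\ge16$, $m\ge4n$, $K\ge7$, and $r=\lceil n/400\rceil$. Fix RN or SR and any method. The method may also receive a message of $\lfloor cn^2\rfloor$ bits computed from the unrounded matrix.

Then there is a nonsingular $B\in\mathbb R^{n\times n}$, with all cosines between distinct columns at most $1/2$ in modulus, such that $A=GB$ satisfies
$$\kappa_2(A)\le K\qquad\text{and}\qquad\kappa_2(AP^{-1})\ge\kappa^{(r)}(AP^{-1})\ge c\,uK\left(\frac nm\right)^{1/4}$$
with probability at least $1-e^{-cn^2}-2e^{-m/32}$.

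*Proof.* Let $N=\lfloor n/16\rfloor\ge n/32$. Choose $0<c_1\le1$ with $C_0^2c_1^4\le1/400$, and set
$$\theta=c_1u(N/m)^{1/4},\qquad\delta=378/K,\qquad\gamma=\delta/\theta.$$
If $\gamma>1$, the claimed lower bound is at most $1$ for small $c$, and $B=I$ suffices by (2.1). Assume from now on that $\gamma\le1$.

*The family.* Let $S\in\{0,1\}^{(n-2N)\times2N}$ have columns with disjoint supports of size seven. For an orthogonal $O\in\mathbb R^{N\times N}$ define
$$B_O=\begin{bmatrix}I&S\\0&\theta T_O\end{bmatrix},\qquad T_O=\begin{bmatrix}I&\sqrt{1-\gamma^2}\,O\\0&\gamma I\end{bmatrix}.$$
The matrix $B_O$ is the product of $\operatorname{diag}(I,\theta I,\delta I)$ and two unit block triangular matrices. Their off-diagonal blocks are $\sqrt{1-\gamma^2}\,O$ and $S$. Hence
$$\kappa_2(B_O)\le4(1+\sqrt7)^2/\delta\le54/\delta=K/7.$$
The columns of $T_O$ have unit norm, so the cosines between distinct columns of $B_O$ are at most $7^{-1/2}$ in modulus.

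*Separation.* Suppose $\operatorname{tr}(O^TO')\le N/4$. Then $\|O-O'\|_F^2\ge3N/2$. All singular values of $O-O'$ are at most $2$, so at least $\lceil N/6\rceil\ge2r-1$ of them are at least $1$.

For $y$ in the span of the corresponding right singular vectors, put $q=(-\sqrt{1-\gamma^2}\,O'y,\;y)$ and $x=(-Sq,\;q)$. Then
$$\|B_{O'}x\|=\delta\|y\|,\qquad\|B_Ox\|^2=(\theta^2-\delta^2)\|(O-O')y\|^2+\delta^2\|y\|^2\ge\theta^2\|y\|^2.$$
Thus $\sigma_{2r-1}(B_OB_{O'}^{-1})\ge\theta/\delta$, and likewise with $O$ and $O'$ exchanged.

Call $O$ *good for $P$* if $\kappa^{(r)}(B_OP^{-1})<\theta/\delta$. By Lemma 2.2, two matrices that are good for the same $P$ satisfy $\operatorname{tr}(O^TO')>N/4$. By invariance, the Haar measure of the good set is at most
$$\mathbb P(\operatorname{tr}O>N/4)\le e^{-N^2/96}.\tag{4.3}$$

To verify (4.3), write an $N\times N$ standard Gaussian matrix in polar form $OH$. The factors are independent, $O$ is Haar distributed, and $\mathbb EH=aI$ for some $a>0$. We have $\mathbb E\operatorname{tr}H^2=N^2$ and $\mathbb E\operatorname{tr}H^4=N^2(2N+1)\le3N^3$. Hölder's inequality then gives $a^2\ge N/3$. By Jensen's inequality,
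$$\mathbb Ee^{\tau a\operatorname{tr}O}\le\mathbb Ee^{\tau\operatorname{tr}(OH)}=e^{N\tau^2/2},$$
and Chernoff's bound yields (4.3).

*Information.* Each row of $GB_O$ contains $2N$ disjoint groups of eight entries of the form in Lemma 4.1. Their hidden variables are
$$(t_1,\dots,t_{2N})=\big(g_1^T,\ \sqrt{1-\gamma^2}\,g_1^TO+\gamma g_2^T\big),$$
where $g_1,g_2\in\mathbb R^N$ are independent standard Gaussian vectors. Both halves are standard Gaussian. The entries outside the groups are independent of the groups and of $O$, and we include them in the seed.

Give the method the element $W$ of Lemma 4.1 for every group in every row, constructed with independent auxiliary randomness. This can only help it. Let $L_O$ be the density of all these data with respect to $\Pi=\pi^{\otimes2Nm}$. The measure $\Pi$ does not depend on $O$. The rows are independent and $J\le C_0\theta^2/u^2$, so Lemma 4.2 gives
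$$\int L_O^2\,d\Pi\le e^{mNJ^2}\le e^{N^2/400}.$$

Fix the seed. For data $w$, let $\mathcal G(w)$ be the set of $O$ that are good for the output under at least one possible message. For small $c$ there are at most $e^{N^2/400}$ messages. By (4.3), $\mathcal G(w)$ has Haar measure at most $e^{N^2/400-N^2/96}$. If $O$ is Haar distributed, Cauchy–Schwarz bounds the probability that it is good for the actual output by
$$\iint\mathbf 1\{O\in\mathcal G(w)\}\,L_O(w)\,d\Pi\,dO\le\big(e^{N^2/400-N^2/96}\,e^{N^2/400}\big)^{1/2}\le e^{-N^2/400}.$$

After averaging over the seed, some fixed $O$ obeys the same bound. Take $B=B_O$. If $O$ is not good and (2.1) holds, then $\kappa_2(A)\le K$ and
$$\kappa^{(r)}(AP^{-1})\ge\frac{\kappa^{(r)}(BP^{-1})}{\kappa_2(G)}\ge\frac{\theta}{7\delta}\ge c\,uK(n/m)^{1/4}.\qquad∎$$

### 4.3. Comments

For large $n$, the message can hold any $O(n)$ words of fixed length recorded during the cast. An example is the column sums of squared errors used in [13]. The bound on $\kappa^{(r)}$ shows that the large condition number is not caused by a few outlying singular values.

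## 5. Attaining the bounds

For the matrices considered below, casting adds an approximately diagonal matrix to $A^TA$. The $R$-factor of $\Omega A_s$ retains this term. Subtracting it is an idea that goes back to Sheppard [17]. It is used for dithered samples in [5] and for preconditioning in [13]. We apply the correction to a sketch and add a small shift to cover the remaining error.

Let $D=\operatorname{diag}(d_1,\dots,d_n)$, where
$$d_j=\sum_i\operatorname{Var}E_{ij}\quad\text{under SR},\qquad d_j=\sum_iq\big((A_s)_{ij}\big)\quad\text{under RN}.$$
Here $q(f)$ is the mean of $(y-f)^2$ over the interval of numbers $y$ that round to $f$, and $q(0)=0$. Unless $|f|$ is a power of two, $q(f)$ is one twelfth of the squared spacing at $f$. Since $q(f)\le u^2f^2/3$, each summand is at most $u^2a_{ij}^2$ in both modes. Therefore $0\preceq D\preceq u^2\|A\|^2I$.

> **Algorithm 1.** Corrected sketched preconditioner.
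>
> *Input:* $A$, a sketching matrix $\Omega$ (possibly $I$), and a shift $\lambda>0$.
>
> 1. Cast $A_s=\mathrm{fl}(A)$ and accumulate $D$.
> 2. Compute $Y=\Omega A_s$, accumulating in a higher precision.
> 3. In the higher precision, compute the Cholesky factor $P$ of $Y^TY-D+\lambda I$.

### 5.1. Condition number of the preconditioned matrix

Let the columns of $Q$ be an orthonormal basis for the range of $A$, and put $\alpha=u\|A\|$. We describe the quality of the cast by a number $\nu$ such that
$$\|E^TE-D\|\le\nu\alpha^2\qquad\text{and}\qquad\|Q^TE\|^2\le\nu\alpha^2.\tag{5.1}$$
In the next lemma, $\Delta$ and $F$ represent the errors of the higher precision computations.

**Lemma 5.1.** Assume (5.1), and let $0\le\epsilon\le1/4$ satisfy
$$(1-\epsilon)\|A_sx\|^2\le\|\Omega A_sx\|^2\le(1+\epsilon)\|A_sx\|^2\quad\text{for all }x.$$
Let $\widehat Y=\Omega A_s+\Delta$ and $H=\widehat Y^T\widehat Y-D+\lambda I+F$, where $\|\Delta\|\le\epsilon\alpha$, $F=F^T$, and $\|F\|\le\epsilon\alpha^2$. If $\lambda\ge5(\epsilon+\nu)\alpha^2$, then
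$$\tfrac14A^TA\preceq H\preceq\tfrac52A^TA+2\lambda I.\tag{5.2}$$
In particular, if $\lambda=5(\epsilon+\nu)\alpha^2$ and $P^TP=H$, then
$$\kappa_2(AP^{-1})\le4+7\sqrt{\epsilon+\nu}\;u\kappa_2(A).\tag{5.3}$$

*Proof.* Let $\|x\|=1$. By (5.1),
$$2|(Ax)^TEx|\le2\|Ax\|\,\|Q^TE\|\le\tfrac12\|Ax\|^2+2\nu\alpha^2.$$
Therefore
$$\tfrac12\|Ax\|^2-3\nu\alpha^2\le\|A_sx\|^2-x^TDx\le\tfrac32\|Ax\|^2+3\nu\alpha^2.$$
We also have $2\|\Omega A_sx\|\,\|\Delta x\|\le\epsilon\|\Omega A_sx\|^2+\epsilon\alpha^2$, which gives
$$(1-2\epsilon)\|A_sx\|^2-\epsilon\alpha^2\le\|\widehat Yx\|^2\le(1+\tfrac94\epsilon)\|A_sx\|^2+\tfrac54\epsilon\alpha^2.$$
Combining these bounds with $0\le x^TDx\le\alpha^2$ yields
$$\tfrac14\|Ax\|^2+\lambda-(4\epsilon+3\nu)\alpha^2\le x^THx\le\tfrac{75}{32}\|Ax\|^2+\lambda+\big(\tfrac92\epsilon+\tfrac{75}{16}\nu\big)\alpha^2.$$
This proves (5.2). It follows that $\kappa_2(AP^{-1})^2\le10+8\lambda/\sigma_{\min}(A)^2$, which implies (5.3). ∎

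### 5.2. Guarantees for the cast

**Theorem 5.2.** Condition (5.1) holds with probability at least $0.9$ in each of the following cases.

(a) The mode is SR, $A$ is a fixed full-rank matrix with $\mu(A)n\le m$, and $\nu=C\sqrt{\mu(A)n/m}$.

(b) The mode is RN, and $A=GB$ with $n\ge2$ and $m\ge100n\log n$. The matrix $B$ is nonsingular, the cosines between its distinct columns are at most $1-u$ in modulus, and $\nu=C\big(\sqrt{n\log n/m}+u\big)$.

*Proof of (a).* Let $a_*=\max|a_{ij}|$, and fix unit vectors $x,x'\in\mathbb R^n$. By Hoeffding's lemma, the entries of $Ex$ are independent, centered, and sub-Gaussian with variance proxies $v_i=u^2\sum_ja_{ij}^2x_j^2$. These satisfy $v_i\le u^2a_*^2$ and $\sum_iv_i\le u^2\|A\|^2$. Also, $\mathbb E\|Ex\|^2=x^TDx$.

Bernstein's inequality for subexponential variables [19, Section 2.8] and the sub-Gaussian tail bound give
$$\big|\,\|Ex\|^2-x^TDx\,\big|\le Cu^2\big(\sqrt\tau\,a_*\|A\|+\tau a_*^2\big),\qquad|(Qx')^TEx|\le ua_*\sqrt{2\tau}.$$
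Each bound fails with probability at most $2e^{-\tau}$. Take $\tau=9n$, and let $x$ and $x'$ range over a $1/4$-net of the sphere with at most $9^n$ points. Passing from the net to the sphere costs a factor of two [19, Section 4.4]. The total failure probability is at most $4e^{-4n}<0.1$. Since $na_*^2/\|A\|^2=\mu(A)n/m\le1$, we obtain (5.1).

*Proof of (b).* Let $\beta=\|B\|$. Let $\sigma_j$ be the column norms of $B$ and $\rho_{ij}$ the cosines between its columns. Put $\psi(y)=\mathrm{fl}(y)-y$. A row of $A$ is the transpose of $y=B^Tg$, with $g$ standard Gaussian. Its error vector is $e=(\psi(y_j))_j$, and its contribution to $D$ is $\Lambda=\operatorname{diag}(q(\mathrm{fl}(y_j)))$. We first show that
$$\|\mathbb E\,ge^T\|\le Cu^2\beta,\qquad\|\mathbb E(ee^T-\Lambda)\|\le Cu^3\beta^2.\tag{5.4}$$

*Means.* The function $|\psi|$ is the distance to the set of floating-point numbers. Hence $\Psi=-\psi^2/2$ is locally Lipschitz, with $\Psi'=\psi$ almost everywhere and $|\Psi(y)|\le u^2y^2/2$.

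Let $z$ be standard Gaussian. Expand $\psi(\sigma_jz)=\sum_{l\ge1}c_{jl}h_l(z)$ in orthonormal Hermite polynomials. There is no constant term because $\psi$ is odd almost everywhere. Integration by parts, using $(h_l\phi)'=-\sqrt{l+1}\,h_{l+1}\phi$, gives
$$c_{jl}=\sqrt{l+1}\;\sigma_j^{-1}\,\mathbb E[\Psi(\sigma_jz)h_{l+1}(z)].$$
By Bessel's inequality,
$$\sum_{l\ge1}\frac{c_{jl}^2}{l+1}\le\sigma_j^{-2}\,\mathbb E\Psi(\sigma_jz)^2\le\tfrac34u^4\sigma_j^2.\tag{5.5}$$
Since $\mathbb E\,ge^T=B\operatorname{diag}(c_{j1}/\sigma_j)$, the first bound in (5.4) follows.

For $i\ne j$ we have $\mathbb Ee_ie_j=\sum_lc_{il}c_{jl}\rho_{ij}^l$. The terms with $l=1$ form the off-diagonal part of $(\mathbb E\,ge^T)^T(\mathbb E\,ge^T)$, which has norm at most $Cu^4\beta^2$. For $l\ge2$,
$$(l+1)|\rho_{ij}|^l\le\frac{3\rho_{ij}^2}{1-|\rho_{ij}|}\le\frac{3\rho_{ij}^2}u.$$
By (5.5) and Cauchy–Schwarz, these terms sum to at most $\frac94u^3\sigma_i\sigma_j\rho_{ij}^2$ in modulus. The nonnegative matrix $(\sigma_i\sigma_j\rho_{ij}^2)$ is the Hadamard product of $B^TB$ with a correlation matrix. Its norm is at most $\beta^2$ by Schur's inequality [10, Chapter 5]. This bounds the off-diagonal part of $\mathbb E(ee^T-\Lambda)$.

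For the diagonal part, note that $\psi^2-q\circ\mathrm{fl}$ has integral zero over every rounding cell. On the cell of $f$ it is at most $u^2f^2$ in modulus, and that cell has length at most $2u|f|$. The function therefore has a primitive bounded in modulus by $4u^3|y|^3$. One integration by parts gives $|\mathbb E(e_j^2-\Lambda_{jj})|\le12u^3\sigma_j^2$. This completes the proof of (5.4).

*Concentration.* We use the following result [18, Theorem I]. If $Z=\sum_iS_i$ is a sum of independent centered $n\times n$ matrices and $n\ge2$, then
$$(\mathbb E\|Z\|^2)^{1/2}\le C\sqrt{V\log n}+C\log n\,\big(\mathbb E\max_i\|S_i\|^2\big)^{1/2},$$
where $V=\max\{\|\mathbb EZZ^T\|,\|\mathbb EZ^TZ\|\}$.

Put $\tilde e=e/(u\beta)$ and $\tilde\Lambda=\Lambda/(u\beta)^2$. We apply the result to $m$ centered copies of $\tilde e\tilde e^T-\tilde\Lambda$, and separately to $m$ centered copies of $g\tilde e^T$. We have $\|\tilde e\|\le\|g\|$ and $0\le\tilde\Lambda_{jj}\le y_j^2/\beta^2$. Both matrices thus have norm at most $\|g\|^2$, and Gaussian tail bounds give
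$$(\mathbb E\max_i\|S_i\|^2)^{1/2}\le C(n+\log m).$$

Moreover, $\mathbb E\tilde\Lambda^2\preceq3I$, and $\mathbb E\tilde e\tilde e^T\preceq CI$ by (5.4). For $w=g$ or $w=\tilde e$,
$$\mathbb E\|g\|^2ww^T\preceq2n\,\mathbb Eww^T+\mathbb E\big[(\|g\|^2-2n)_+\|g\|^2\big]I\preceq CnI,$$
because the last expectation is at most $\operatorname{Var}\|g\|^2=2n$. Together with $(\tilde e\tilde e^T-\tilde\Lambda)^2\preceq2\|g\|^2\tilde e\tilde e^T+2\tilde\Lambda^2$, this gives $V\le Cmn$ in both cases. Since $m\ge n\log n$, both centered sums have root mean square norm at most $C\sqrt{mn\log n}$.

Set $\nu_0=\sqrt{n\log n/m}+u\le1$. By Markov's inequality and (5.4), with probability at least $0.95$,
$$\|E^TE-D\|\le C\nu_0\,mu^2\beta^2,\qquad\|G^TE\|\le C\nu_0\,mu\beta.$$
The event (2.1) also has probability at least $0.95$. On it, $\|A\|\ge\sqrt m\,\beta/4$ and $\|Q^TE\|\le4\|G^TE\|/\sqrt m$. This gives (5.1) with $\nu=C\nu_0$. ∎

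### 5.3. Comments

The shift requires an upper estimate of $\|A\|$. An overestimate by a constant factor changes only the constants. Such an estimate is available to the methods in Theorems 3.1 and 4.3 as well, since $\|A\|$ is of order $\sqrt m$ on both families, with high probability on the second. We can now compare the upper and lower bounds.

- **Stochastic rounding.** Take $\Omega=I$ and exact arithmetic after the cast. For $\mu(A)\le12$ and $m\ge12n$, (5.3) gives
$$\kappa_2(AP^{-1})\le4+Cu\kappa_2(A)(n/m)^{1/4}.$$
This matches (3.1) up to an absolute constant. In particular, the rate of sixteen times the rows per bit found in [13] cannot be improved by any method in the worst case.

- **Sketch size.** A Gaussian sketch with $s\ge400n$ rows has $\epsilon=5\sqrt{n/s}$ with probability at least $1-2e^{-n/2}$. Under SR on the same class, (5.3) becomes
$$\kappa_2(AP^{-1})\le4+Cu\kappa_2(A)\big(n/\min\{m,s\}\big)^{1/4}.$$
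Storing the sketch in fixed point with $O(\log(s/u))$ bits per entry meets the condition on $\Delta$. For $k\ge Cn\log(k/u)$, the dependence on $k$ in (3.1) is therefore sharp up to a factor $\log^{1/4}(k/u)$.

- **Rounding to nearest.** Let the assumptions of Theorem 5.2(b) hold with $m\le nu^{-2}$. With $\Omega=I$ and exact arithmetic after the cast,
$$\kappa_2(AP^{-1})\le4+Cu\kappa_2(A)(n\log n/m)^{1/4}.$$
The matrices in Theorem 4.3 satisfy the assumption on the cosines, so the two bounds differ by a factor of order $(\log n)^{1/4}$.

- **Iterative refinement.** Suppose Lemma 5.1 applies with $\lambda\le\sigma_{\min}(A)^2$. Then (5.2) gives $\|AP^{-1}\|\le2$ and $\|(AP^{-1})^\dagger\|\le3$. The singular values of $P$ are within a constant factor of those of $A$. These are the properties of the preconditioner that enter the convergence conditions in [4, Section 4]. Conversely, the split-preconditioned augmented matrix has condition number at least $\kappa_2(AP^{-1})$ for every scaling of its identity block. Our lower bounds thus apply to that matrix too.

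## 6. Conclusions

We have bounded how far the rule $u\kappa_2(A)<1$ can be relaxed for preconditioners computed from a cast matrix. For oblivious sketches with $O(n)$ rows and a fixed word length, it can be relaxed by at most a constant factor in the worst case.

Larger sketches of very tall matrices do better, but only by a fourth root. Under stochastic rounding and for matrices without large entries, the largest condition number that can always be reduced to $O(1)$ is of order $u^{-1}(m/n)^{1/4}$. Under rounding to nearest, the same holds up to $(\log n)^{1/4}$ for Gaussian rows, provided that no two columns are almost parallel and $100n\log n\le m\le nu^{-2}$.

The results have limits. The constants are far from sharp, and the upper bounds need a higher precision after the cast. The lower bounds concern singular values and do not by themselves bound Krylov iteration counts. They do not cover schemes that transform $A$ in high precision before casting, or that coordinate the rounding of different entries. We have not determined whether the logarithmic gaps can be closed, or what happens for Gaussian rows under rounding to nearest when $m\gg nu^{-2}$.
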